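\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dO}{d_{\Omega}}
\newcommand{\dM}{d_{\mathcal{M}}}
\newcommand{\dl}{\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\bary}{bar}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Semi-supervised Fr\'echet Regression over Hadamard Spaces: Minimax Bounds for Each Feature Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what unlabeled features can contribute to Fr\'echet regression beyond an estimate of the distance between features. The response lies in a Hadamard space, and its conditional law has bounded variance and is H\"older continuous in the $1$-Wasserstein distance. For every compactly supported Euclidean feature distribution and every $n$, we prove that a nearest neighbor estimator with $2n$ labels and no unlabeled data has worst-case risk within an absolute constant of the minimax risk with $n$ labels and known feature distribution. The worst case is over response spaces and conditional laws, and the estimator is tuned with the H\"older and variance parameters. No density, doubling or dimension condition is needed. For other feature metrics, including geodesic ones, the constant acquires a factor measuring their distortion from Hilbert space, and this factor cannot be removed in general. The result is caused by curvature. For uniform features on the $q$-sphere, Hilbert-valued Lipschitz regression reaches any fixed accuracy with polynomially many labels in $q$. Certain Hadamard manifolds of large dimension require exponentially many, even when the regression function is totally geodesic. For real responses, unlabeled data can save arbitrarily many labels even when the distance is known.
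\end{abstract}

\section{Introduction}

Fr\'echet regression predicts a response in a metric space by its conditional Fr\'echet mean \citep{PM,CM,S22}. Many response spaces in use are Hadamard spaces, that is, complete geodesic spaces of nonpositive curvature. Hilbert spaces, univariate distributions under the $2$-Wasserstein metric, positive definite matrices under the affine-invariant metric and phylogenetic trees are all of this kind. Because such responses are expensive to collect, \citet{QYL} proposed a semi-supervised method. They estimate the geodesic distance of the feature manifold from unlabeled data and then average responses locally in that distance. With $n$ labels they obtain the rate $n^{-2\beta/(2\beta+q)}$, where $q$ is the intrinsic dimension and $\beta$ is the H\"older exponent. Their method extracts only a distance from the unlabeled sample. We study whether there is anything else to extract.

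For real responses, graph distances \citep{MJN} compete with spectral methods, which learn basis functions from the feature distribution \citep{BN}. \citet{SKK} recently extended the spectral approach to metric responses. The exponent of $n$ on a fixed manifold cannot decide between the two approaches, since supervised methods already attain it \citep{BL,Kp}. The gains from unlabeled data are a finite-sample matter \citep{LW,SNZ,Ni}. A more demanding benchmark is the minimax risk when the feature distribution is fixed and known. For binary classification, \citet{BLP} conjectured that a supervised learner can match this benchmark for all feature distributions at once, with a constant factor more labels. That conjecture is false in general \citep{DSS}.

Two results on local averaging are closest to ours. \citet{Kp} proved that $k$-nearest neighbor (kNN) regression is rate optimal for real responses when the feature distribution is doubling with a homogeneous dimension. His constants depend on the doubling parameters. \citet{S26} proved upper bounds for local constant regression in all Hadamard spaces under Wasserstein smoothness, without the entropy condition used by \citet{QYL}. We know of no earlier lower bound that matches local averaging for every feature distribution with constants free of the dimension. For Hilbert-valued responses no such bound is possible, as Theorem~\ref{thm:sphere} shows.

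In this paper we prove such a bound for Hadamard responses whose conditional laws have variance at most $\sigma^2$ and are $\beta$-H\"older in the $1$-Wasserstein distance. Let $\mathcal R_n$ be the minimax risk with $n$ labels and known feature distribution, in the worst Hadamard space. Let $\Phi_n$ be the expected value of the best local balance between kNN bias and variance, defined in \eqref{eq:phi}. For every feature distribution on a compact metric space and every $n$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
c\,\Delta^{-2\beta}\,\Phi_{2n}\;\le\;\mathcal R_n\;\le\;3\,\Phi_n .
\end{equation}
Here $c$ is an absolute constant, and $\Delta$ measures how well the feature metric embeds in Hilbert space, one scale at a time. One has $\Delta=1$ for Euclidean features in any dimension and for the Swiss roll with its geodesic distance, and $\Delta\le\pi/2$ for spheres. The upper bound is attained by a kNN estimator that uses no unlabeled data. Thus, when the distance is known and $\Delta$ is bounded, unlimited unlabeled data are worth at most a doubling of the labels and a constant factor in worst-case risk. When the distance is an unknown geodesic distance, a sufficiently dense unlabeled sample supplies it (Theorem~\ref{thm:graph}). In this sense the graph distance approach of \citet{QYL} cannot be improved by any other use of unlabeled data.

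The lower bound is the main contribution, and it rests on a difference between flat and curved responses. In a Hilbert space the gradients of overlapping bumps add in squares, which limits how many bumps a Lipschitz map can carry. We use homogeneous Hadamard manifolds, from a class studied by \citet{He} and \citet{AW}, in which arbitrarily many bumps can overlap at no cost. Hadamard spaces are known to violate some Hilbertian Poincar\'e inequalities \citep{Ko}. Here the difference appears as an exponential gap in the number of labels, for features as simple as the uniform distribution on a sphere.

The scope of \eqref{eq:intro} should be kept in mind. It concerns the worst response space, and the manifolds in the proof have large dimension and strongly negative curvature in some directions. It limits any method whose guarantee covers all Hadamard spaces. It does not exclude gains for a particular response space, and Theorem~\ref{thm:real} exhibits such gains for the real line.

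Section~\ref{sec:setting} defines the estimators and Section~\ref{sec:theory} states the minimax bounds. Section~\ref{sec:flat} compares curved with flat responses, and Section~\ref{sec:disc} lists open questions. The proofs are in the supplementary materials that follow it.

\textbf{Notations:} The letters $c,c'$ denote positive absolute constants. The closed ball with centre $x$ and radius $r$ in a metric $d$ is $S(x,d,r)$. We write $W_1$ for the $1$-Wasserstein distance, $\|\cdot\|$ for a Euclidean or Hilbert norm, and $a_+=\max(a,0)$.

\section{Semi-supervised Fr\'echet regression}\label{sec:setting}

The feature $X$ has law $\nu_X$ on a compact metric space $(\M,\dM)$. To avoid a trivial case, $\nu_X$ is not a point mass. Given $X=x$, the response $Y$ has law $P_x$ on a metric space $(\Omega,\dO)$, and the target is
$$
m_x=\argmin_{\omega\in\Omega}\int \dO^2(y,\omega)\,P_x(\dl y).
$$
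We observe independent labeled pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ and $N$ further independent features from $\nu_X$. The risk of an estimator is
$$
R(\hat m,P)=\int\E\big\{\dO^2(\hat m_x,m_x)\big\}\,\nu_X(\dl x).
$$

Fix $L>0$, $\beta\in(0,1]$ and $\sigma\ge0$. Let $d$ be a distance that may depend on the features but not on the responses. Order the labeled features by their distance from $x$, breaking ties by index. Write $d_{(1)}(x)\le\dots\le d_{(n)}(x)$ for these distances and $Y_{(1)},\dots,Y_{(n)}$ for the corresponding responses. Define
\begin{equation}\label{eq:est}
\hat k=\argmin_{1\le k\le n}\Big\{L^2d_{(k)}(x)^{2\beta}+\frac{\sigma^2}{k}\Big\},
\qquad
\hat m_x=\argmin_{\omega\in\Omega}\sum_{i=1}^{\hat k}\dO^2(Y_{(i)},\omega),
\end{equation}
where $\hat k$ is the smallest minimizer. Local choices of this kind go back to \citet{Kp} and \citet{AL}. With $d=\dM$ we obtain the supervised estimator $\hat m^{\textsl{kn}}$.

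When $\M\subset\R^p$ and $\dM$ is its unknown geodesic distance, we follow \citet{TSL} and \citet{QYL}. The $r$-graph has as vertices the point $x$ and all $n+N$ features. Two vertices at Euclidean distance at most $r$ are joined by an edge of that length. Using the shortest-path distance $d_G$ of this graph in \eqref{eq:est} gives the semi-supervised estimator $\hat m^{\textsl{skn}}$.

Both estimators will be compared with
\begin{equation}\label{eq:phi}
\phi_n(x)=\E\min_{1\le k\le n}\Big\{L^2d_{(k)}(x)^{2\beta}+\frac{\sigma^2}{k}\Big\},
\qquad \Phi_n=\int\phi_n(x)\,\nu_X(\dl x),
\end{equation}
where the distances are taken in $\dM$. These quantities involve no property of $\Omega$.

\begin{remark}
Suppose that balls of radius $r\le\diam(\M)$ have mass comparable to $r^q$, and that $L$ and $\sigma>0$ are fixed. Then $d_{(k)}(x)$ is of order $(k/n)^{1/q}$, and $\Phi_n$ is of the familiar order $n^{-2\beta/(2\beta+q)}$. We make no such assumption. The feature distribution may have atoms, clusters, a vanishing density, or a dimension that varies with location and scale.
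\end{remark}

\section{Nonasymptotic analysis}\label{sec:theory}

We describe the feature metric by a notion from \citet{DLP}.

\begin{definition}
The space $(\M,\dM)$ \emph{threshold-embeds with distortion} $\Delta\ge1$ if, for each $r>0$, there is a $1$-Lipschitz map $F_r$ from $\M$ to a Hilbert space such that $\|F_r(x)-F_r(x')\|\ge r/\Delta$ whenever $\dM(x,x')\ge r$.
\end{definition}

The assumptions are as follows.
\begin{itemize}
\item[(A1)] \textsc{Hadamard}: $\Omega$ is a separable Hadamard space.
\item[(A2)] \textsc{Variance}: $\int\dO^2(y,m_x)\,P_x(\dl y)\le\sigma^2$ for all $x\in\M$.
\item[(A3)] \textsc{Transport}: $W_1(P_x,P_{x'})\le L\,\dM(x,x')^\beta$ for all $x,x'\in\M$.
\item[(A4)] \textsc{Embedding}: $(\M,\dM)$ threshold-embeds with distortion $\Delta$.
\item[(A5)] \textsc{Graph}: $\M\subset\R^p$, $\dM$ is the shortest-path distance within $\M$, and there is $\tau>0$ such that $\dM(x,x')\le2\|x-x'\|$ whenever $\|x-x'\|\le\tau$.
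\end{itemize}
Assumptions (A1)--(A3) are those under which \citet{S26} analyzes local constant regression. By Kantorovich duality and the Cauchy--Schwarz inequality, the density smoothness assumption of \citet{QYL} implies (A3). When $\sigma=0$, (A3) simply says that $x\mapsto m_x$ is H\"older.

Assumption (A4) is used only for the lower bound. It holds with $\Delta=1$ for subsets of Hilbert space, and hence for manifolds isometric to convex Euclidean domains. It holds with $\Delta=\pi/2$ for round spheres of every dimension. Doubling spaces and planar graph metrics also satisfy it \citep{DLP}. Assumption (A5) is used only for $\hat m^{\textsl{skn}}$. It holds for compact connected smooth submanifolds, and it implies (A4) with $\Delta=\max\{2,\diam(\M)/\tau\}$.

Let $\mathcal P(\Omega)$ be the set of families $P=(P_x)_{x\in\M}$ that satisfy (A2) and (A3). Define
$$
\mathcal R_n=\sup_{\Omega}\ \inf_{\hat m}\ \sup_{P\in\mathcal P(\Omega)}R(\hat m,P),
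$$
where $\Omega$ ranges over the spaces in (A1). The infimum is over all estimators with $n$ labels. They may be randomized, may use any number of unlabeled features, and may depend on $\Omega$, $(\M,\dM)$ and $\nu_X$.

\begin{theorem}[Minimax bounds for each feature distribution]\label{thm:main}
Let $n\ge1$.
\begin{itemize}
\item[(i)] Under (A1)--(A3), for every $x\in\M$,
$$\E\big\{\dO^2(\hat m^{\textsl{kn}}_x,m_x)\big\}\le3\,\phi_n(x).$$
\item[(ii)] Under (A4), there are a finite-dimensional homogeneous Hadamard manifold $\Omega$ and a finite family $\{P^\xi:\xi\in\Xi\}\subset\mathcal P(\Omega)$, depending on $\M,\nu_X,n,L,\beta,\sigma$, such that every estimator with $n$ labels satisfies
$$
\frac1{|\Xi|}\sum_{\xi\in\Xi}\E_\xi\big\{\dO^2(\hat m_x,m^\xi_x)\big\}\ge c\,\Delta^{-2\beta}\phi_{2n}(x)\qquad\text{for every }x\in\M .
$$
\end{itemize}
Consequently \eqref{eq:intro} holds under (A4), and the estimator $\hat m^{\textsl{kn}}$ computed from $2n$ labels satisfies
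\begin{equation}\label{eq:compete}
\sup_\Omega\ \sup_{P\in\mathcal P(\Omega)}R(\hat m^{\textsl{kn}},P)\le c'\,\Delta^{2\beta}\,\mathcal R_n .
\end{equation}
\end{theorem}

Inequality \eqref{eq:compete} is a statement of the type conjectured by \citet{BLP}: one supervised rule competes with the best semi-supervised rule for each feature distribution separately. In part (ii), a single prior is unfavorable at all points at once. Both bounds can therefore be integrated against any test distribution on $\M$, so they also hold under covariate shift. We have not tried to optimize $c$.

\begin{remark}\label{rem:universal}
One separable Hadamard space can serve in the lower bound for all feature distributions and sample sizes. It is a countable product of the manifolds in our construction. See the end of Section~\ref{sup:lower}.
\end{remark}

\begin{remark}\label{rem:sharp}
For $\beta=1$ the factor $\Delta^{-2}$ is of the right order in general. Take the uniform distribution on $\{0,1\}^q$ with the Hamming distance divided by $q$, and let $L=1$ and $\sigma=0$. Then (A4) holds with $\Delta=\sqrt q$, and $\mathcal R_n\le32\,\Delta^{-2}\Phi_{2n}$ for $n\le e^{q/8}/4$. This is verified in Section~\ref{sup:flat}.
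\end{remark}

Unlabeled data retain one role, which is to supply the distance when it is unknown.

\begin{theorem}[Graph distance]\label{thm:graph}
Assume (A1)--(A3) and (A5). Let $0<r\le\tau$, and suppose that $a_r=\inf_{x\in\M}\nu_X\{S(x,\dM,r/16)\}$ is positive. Then, for every $x\in\M$, the estimator based on the $r$-graph satisfies
$$
\E\big\{\dO^2(\hat m^{\textsl{skn}}_x,m_x)\big\}\le54\,\phi_n(x)+3\big\{L^2\diam(\M)^{2\beta}+\sigma^2\big\}\,a_r^{-1}e^{-Na_r}.
$$
\end{theorem}

The last term tends to zero exponentially in $N$. Once it is negligible, $\hat m^{\textsl{skn}}$ satisfies \eqref{eq:compete} as well, although it knows neither $\M$ nor $\nu_X$.

\section{Curved and flat responses}\label{sec:flat}

The first two results of this section take $X$ uniform on the unit sphere $\mathbb S^q\subset\R^{q+1}$, $q\ge2$, with its geodesic distance. The feature geometry is known, so only the response space varies.

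\begin{theorem}[Exponential gap]\label{thm:sphere}
Let $L=\beta=1$ and $0\le\sigma\le1$.
\begin{itemize}
\item[(i)] If $\Omega$ is a separable Hilbert space and $0<\epsilon<1$, there is an estimator with risk at most $\epsilon^2$ over $\mathcal P(\Omega)$ whenever $n\ge1+8\epsilon^{-2}(q+2)^{2/\epsilon^2}$.
\item[(ii)] Over Hadamard spaces, $\mathcal R_n\ge c\,n^{-2/q}$ for all $n$ and $q$. Hence risk $\epsilon^2$ requires at least $(c'/\epsilon)^q$ labels, even if $\sigma=0$.
\end{itemize}
\end{theorem}

Part (i) is the low-degree method of \citet{LMN}, applied with spherical harmonics. It shows that kNN can be far from optimal for flat responses. Part (ii) shows that no extension of this spectral method to all Hadamard spaces can keep its guarantee.

One might hope to escape the lower bound by assuming that the regression function is linear. In a Hilbert space, $q+2$ generic noiseless observations determine an affine map. Its natural counterpart in a manifold is a totally geodesic map, and for these the exponential cost remains.

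\begin{theorem}[Totally geodesic regression]\label{thm:linear}
Let $L=2$, $\beta=1$ and $\sigma>0$. For each $q\ge2$ there are a homogeneous Hadamard manifold $\Omega$ and a finite family of models in $\mathcal P(\Omega)$ with the following properties. Each regression function is the restriction to $\mathbb S^q$ of a distance-preserving map $\R^{q+1}\to\Omega$. Every estimator with $n\le e^{q/13}/2$ labels has risk at least $1/1024$ under some member of the family.
\end{theorem}

The noise in this theorem is Gaussian in suitable coordinates and can be arbitrarily small. The exponential cost is therefore due neither to rough regression functions nor to heavy tails.

Finally, \eqref{eq:compete} has no analogue for real responses. In that case unlabeled data can be of unbounded value even when the distance is known.

\begin{theorem}[Real responses]\label{thm:real}
Let $\Omega=\R$, $L=\beta=1$ and $\sigma=0$. For every $n_0\ge1$ and $\epsilon>0$ there are a dimension $p$ and a family of finitely supported distributions on $\R^p$, each support carrying the Euclidean distance, such that:
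\begin{itemize}
\item[(i)] for each $\nu_X$ in the family, an estimator that knows $\nu_X$ has risk at most $\epsilon+2^{3-n}$ with $n$ labels, for all $1$-Lipschitz regression functions and all $n$;
\item[(ii)] every estimator that sees only $n_0$ labeled pairs has risk at least $1/5$ for some $\nu_X$ in the family and some $1$-Lipschitz regression function.
\end{itemize}
\end{theorem}

\section{Discussion}\label{sec:disc}

Under (A2)--(A4) with bounded distortion, the worst-case difficulty of regression into Hadamard spaces is governed by nearest neighbor distances alone. A method that is to gain more from unlabeled data must use some additional property of the response space or of the conditional law. The source and noise complexity conditions of \citet{SKK} are examples of such properties.

Several questions remain. We do not know whether a classical family, such as positive definite matrices of growing size under the affine-invariant metric, already forces the exponential cost. The term $\sigma^2/k$ in the lower bound is obtained from noise with rare large values. This is allowed by (A2), but the sharp form of that term under light tails is open. Our estimator also uses $L$, $\beta$ and $\sigma$, and we have not determined the price of adapting to them.

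\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary materials}

Throughout, $\rho(x,x')=L\,\dM(x,x')^\beta$. This is a metric on $\M$ because $\beta\le1$. In a separable Hadamard space, every law $Q$ with finite second moment has a unique Fr\'echet mean $\bary(Q)$. We use three inequalities from \citet[Proposition 4.4, Theorem 6.3 and Proposition 2.4]{St}:
\begin{gather}
\dO^2(\omega,\bary Q)\le\int\big\{\dO^2(y,\omega)-\dO^2(y,\bary Q)\big\}\,Q(\dl y),\label{eq:var}\\
\dO(\bary Q,\bary Q')\le W_1(Q,Q'),\label{eq:contr}\\
\dO^2(y,\omega)-\dO^2(y,\omega')-\dO^2(y',\omega)+\dO^2(y',\omega')\le2\,\dO(y,y')\,\dO(\omega,\omega').\label{eq:quad}
\end{gather}

\section{Upper bounds}

The next lemma follows from Theorem 3.1 of \citet{S26}. We include the leave-one-out proof, whose idea also appears in \citet{Es} and \citet{BS}.

\begin{lemma}\label{lem:avg}
Assume (A1)--(A3). Let $Y_i\sim P_{x_i}$, $i\le k$, be independent, with $\rho(x,x_i)\le a$ for all $i$. Their empirical Fr\'echet mean $\hat m$ satisfies
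$$\big[\E\,\dO^2(\hat m,m_x)\big]^{1/2}\le a+\sigma\sqrt{2/k}.$$
\end{lemma}

\begin{proof}
Let $\bar m$ be the Fr\'echet mean of $k^{-1}\sum_iP_{x_i}$. By \eqref{eq:contr} and the convexity of $W_1$, we have $\dO(\bar m,m_x)\le a$. Let $Y_i'$ be an independent copy of $Y_i$, and let $\hat m^i$ be the empirical mean after $Y_i$ is replaced by $Y_i'$. By \eqref{eq:contr}, $\dO(\hat m,\hat m^i)\le\dO(Y_i,Y_i')/k$.

Apply \eqref{eq:var} to the mixture at $\omega=\hat m$ and to the empirical law at $\omega=\bar m$. Adding the two inequalities and taking expectations gives
$$
2\,\E\,\dO^2(\hat m,\bar m)\le\frac1k\sum_i\E\big\{\dO^2(Y_i',\hat m)-\dO^2(Y_i,\hat m)\big\}.
$$
Exchanging $Y_i$ and $Y_i'$ shows that the $i$th expectation also equals $\E\{\dO^2(Y_i,\hat m^i)-\dO^2(Y_i',\hat m^i)\}$. Averaging the two expressions and using \eqref{eq:quad}, we bound it by
$$\E\big\{\dO(Y_i,Y_i')\,\dO(\hat m,\hat m^i)\big\}\le k^{-1}\E\,\dO^2(Y_i,Y_i')\le4\sigma^2/k.$$
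Thus $\E\,\dO^2(\hat m,\bar m)\le2\sigma^2/k$, and Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Condition on the features, which fixes $\hat k$ and the selected neighbors. Apply Lemma~\ref{lem:avg} together with $(a+\sqrt2\,b)^2\le3(a^2+b^2)$, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The comparison of $d_G$ with $\dM$ is standard \citep{TSL,AC}. Take a maximal subset of $\M$ with pairwise distances greater than $r/8$. The balls of radius $r/16$ around its points are disjoint, so there are at most $1/a_r$ of them. Outside an event of probability at most $a_r^{-1}e^{-Na_r}$, each of these balls contains an unlabeled feature. Every point of $\M$ is then within geodesic distance $r/4$ of an unlabeled feature.

Suppose that this is so. By (A5), each edge has length at least half the geodesic distance between its ends, so $d_G\ge\dM/2$. Two vertices at geodesic distance $s\le r$ are joined by an edge of length at most $s$. If $s>r$, cut a shortest path between them into $\lceil2s/r\rceil\le3s/r$ pieces of length at most $r/2$. Move each interior cut point to a vertex within distance $r/4$. This gives a graph path with at most $3s/r$ edges, each of length at most $r$. Hence $\dM/2\le d_G\le3\dM$.

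Let $a=L\,d_{G,(\hat k)}(x)^\beta$ and $b=\sigma/\hat k^{1/2}$. The selected neighbors are within $\rho$-distance $2a$ of $x$. By Lemma~\ref{lem:avg}, the risk conditional on the features is at most
$$
(2a+\sqrt2\,b)^2\le6(a^2+b^2)\le54\min_k\big\{L^2d_{(k)}(x)^{2\beta}+\sigma^2/k\big\},
$$
where $d_{(k)}$ refers to $\dM$. On the exceptional event, the same lemma gives the bound $3\{L^2\diam(\M)^{2\beta}+\sigma^2\}$.
\end{proof}

\section{The response manifolds}

Let $V$ be a finite-dimensional Euclidean space, $Z$ a finite set and $\eta>0$. Let $\alpha_z\in V$, $z\in Z$, satisfy
\begin{equation}\label{eq:acute}
\|\alpha_z\|\le3/2,\qquad\langle\alpha_z,\alpha_{z'}\rangle\ge0\quad\text{for all }z,z'\in Z.
\end{equation}
Let $\Omega(\alpha,\eta)$ be $V\times\R^Z$, with points $(v,w)$, origin $o=(0,0)$ and Riemannian metric
$$
\|\dl v\|^2+\sum_{z\in Z}e^{2\langle\alpha_z,v\rangle/\eta}\,\dl w_z^2 .
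$$
For small $\eta$, changing $w_z$ is cheap over the half-space $\langle\alpha_z,v\rangle\le0$ and expensive away from it.

\begin{lemma}\label{lem:manifold}
\begin{itemize}
\item[(i)] $\Omega(\alpha,\eta)$ is a homogeneous Hadamard manifold.
\item[(ii)] The projection onto $V$ is $1$-Lipschitz, and $v\mapsto(v,w)$ preserves distances for each $w$.
\item[(iii)] If $|w_z-w_z'|\ge2\eta$, then $\dO\big((v,w),(v,w')\big)\ge\langle\alpha_z,v\rangle/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $a_z=\alpha_z/\eta$. The maps
\begin{equation}\label{eq:isom}
T_{v^0,w^0}(v,w)=\Big(v^0+v,\ \big(w^0_z+e^{-\langle a_z,v^0\rangle}w_z\big)_z\Big)
\end{equation}
are isometries and act transitively. So the manifold is homogeneous, hence complete, and it is simply connected.

Use the orthonormal coframe $e^i=\dl v_i$, $e^z=e^{\langle a_z,v\rangle}\dl w_z$. Since $\dl e^z=\langle a_z,\dl v\rangle\wedge e^z$, the only nonzero connection forms are $\omega^z{}_i=-\omega^i{}_z=a_{zi}e^z$. The curvature forms are therefore
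$$
R^i{}_j=0,\qquad R^z{}_i=-a_{zi}\,e^z\wedge\langle a_z,\dl v\rangle,\qquad R^z{}_{z'}=-\langle a_z,a_{z'}\rangle\,e^z\wedge e^{z'} .
$$
Let $(A,B)$ and $(A',B')$ be the components in this frame of two orthonormal vectors. The sectional curvature of their span is
$$
-\sum_z\big(B_z\langle a_z,A'\rangle-B_z'\langle a_z,A\rangle\big)^2-\sum_{\{z,z'\}}\langle a_z,a_{z'}\rangle\,(B_zB'_{z'}-B_{z'}B'_z)^2,
$$
which is nonpositive by \eqref{eq:acute}. A complete simply connected manifold of nonpositive sectional curvature is a Hadamard space.

(ii) The metric dominates $\|\dl v\|^2$, with equality along $V\times\{w\}$.

(iii) Let $\Lambda$ be the length of a path between the two points, and put $s=\langle\alpha_z,v\rangle$. Along the path, the inner product of $\alpha_z$ with the $V$-coordinate is at least $s-3\Lambda/2$. Hence
$$\Lambda\ge2\eta\exp\{(s-3\Lambda/2)/\eta\}\ge2s-3\Lambda,$$
which gives $\Lambda\ge s/2$.
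\end{proof}

We next turn balls of $\M$ into half-spaces of $V$. Assume (A4), and put $D=\Delta^\beta\ge1$.

\begin{lemma}\label{lem:feature}
For each $h>0$ there are a finite-dimensional Euclidean space $V$, a finite set $Z\subset\M$, vectors $\alpha_z\in V$ satisfying \eqref{eq:acute}, and a map $u:\M\to V$ such that:
\begin{itemize}
\item[(i)] $\|u(x)\|\le\sqrt2$ and $\|u(x)-u(x')\|\le2D\rho(x,x')/h$;
\item[(ii)] $\langle\alpha_z,u(x)\rangle\le-1/4$ whenever $\rho(x,z)\ge h$;
\item[(iii)] for each $x\in\M$, some $z\in Z$ has $\rho(x,z)\le h$ and $\langle\alpha_z,u(x)\rangle\ge3/8$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $r$ by $Lr^\beta=h$. The Gaussian kernel on a Hilbert space is positive definite, so there are unit vectors $\zeta(x)$ in a Hilbert space with
$$
\langle\zeta(x),\zeta(x')\rangle=\exp\big\{-2\Delta^2\|F_r(x)-F_r(x')\|^2/r^2\big\}.
$$
Since $2(1-e^{-t})\le\min(2,2t)$, we have
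$$\|\zeta(x)-\zeta(x')\|\le2\min\{1,\Delta\dM(x,x')/r\}\le2D\rho(x,x')/h.$$
Let $Z$ be a finite $r/(4\Delta)$-net of $(\M,\dM)$. Let $\Pi$ be the orthogonal projection onto $V_0=\operatorname{span}\zeta(Z)$, and set
$$
V=V_0\oplus\R,\qquad u(x)=(\Pi\zeta(x),1),\qquad\alpha_z=(\zeta(z),-1/2).
$$
Then (i) holds, $\|\alpha_z\|=\sqrt5/2$ and $\langle\alpha_z,\alpha_{z'}\rangle\ge1/4$. Moreover $\langle\alpha_z,u(x)\rangle=\langle\zeta(z),\zeta(x)\rangle-1/2$. If $\dM(x,z)\ge r$, this is at most $e^{-2}-1/2<-1/4$. If $\dM(x,z)\le r/(4\Delta)$, it is at least $e^{-1/8}-1/2>3/8$.
\end{proof}

With these objects, define the cutoffs
$$
\chi_z(x)=\min\big\{1,\ (1+4\langle\alpha_z,u(x)\rangle)_+\big\}.
$$
Each $\chi_z$ is $(12D/h)$-Lipschitz with respect to $\rho$. It vanishes when $\rho(x,z)\ge h$, and it equals $1$ when $\langle\alpha_z,u(x)\rangle\ge0$. For $\xi\in\{-1,1\}^Z$ and $s\ge0$, put
$$
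y^\xi(x,s)=\Big(s\,u(x),\ \big(\eta\,\xi_z\chi_z(x)\big)_z\Big)\in\Omega(\alpha,\eta).
$$
This point depends on $\xi_z$ only if $\rho(x,z)<h$.

\begin{lemma}\label{lem:points}
For all $x,x'\in\M$, $s,s'\ge0$ and sign vectors $\xi,\xi'$:
\begin{itemize}
\item[(i)] $\dO\big(y^\xi(x,s),y^\xi(x',s')\big)\le\|su(x)-s'u(x')\|+12\eta|Z|D\rho(x,x')/h$;
\item[(ii)] $\dO\big(o,y^\xi(x,0)\big)\le\eta|Z|$;
\item[(iii)] if $\langle\alpha_z,u(x)\rangle\ge3/8$ and $\xi_z\ne\xi_z'$, then $\dO\big(y^\xi(x,s),y^{\xi'}(x,s)\big)\ge3s/16$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $\chi^*_z=\max\{\chi_z(x),\chi_z(x')\}$, and follow a path in three stages. First keep $v=su(x)$ and move each $w_z$ to $\eta\xi_z\chi_z^*$. A coordinate moves only if $\chi_z(x)<1$. In that case $\langle\alpha_z,v\rangle\le0$, so its metric coefficient is at most $1$. Next move $v$ along a straight line to $s'u(x')$. Finally move each $w_z$ to $\eta\xi_z\chi_z(x')$, where again the coefficients of the moving coordinates are at most $1$. The first and last stages together have length at most $\eta\sum_z|\chi_z(x)-\chi_z(x')|$, which proves (i).

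For (ii), all metric coefficients equal $1$ at $v=0$. For (iii), we have $\chi_z(x)=1$, so Lemma~\ref{lem:manifold}(iii) applies.
\end{proof}

The number of overlapping bumps enters (i) only through the product $\eta|Z|$, while the separation in (iii) does not depend on $\eta$. Taking $\eta$ small therefore removes the cost of overlap.

\section{Proof of the lower bound}\label{sup:lower}

We first identify a critical radius at each point. We then divide the smoothness allowance among the scales, construct the models, and apply Assouad's method \citep{Yu}.

\subsection{The critical radius}

For $r>0$ define
$$
\theta(r)=\frac{r^2}{r^2+\sigma^2},\qquad
\psi(x,r)=\big[1-\theta(r)\,\nu_X\{S(x,\rho,r)\}\big]^{n/4},
$$
and put
$$\ell(x)=\sup_{r>0}r\,\psi(x,r)^3 .$$
If each labeled point is retained independently with probability $\theta(r)$, then $\psi(x,r)^4$ is the probability that no retained point falls in $S(x,\rho,r)$. Since $\theta$ is nondecreasing,
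\begin{equation}\label{eq:mono}
\psi(x,r)\le\psi(x',r')\qquad\text{whenever }r'+\rho(x,x')\le r .
\end{equation}

\begin{lemma}\label{lem:radius}
The function $\ell$ is finite and $1$-Lipschitz with respect to $\rho$, and $\ell_0=\min_\M\ell$ is positive. Moreover $\phi_{2n}(x)\le19\,\ell(x)^2$.
\end{lemma}

\begin{proof}
When $r$ exceeds the $\rho$-diameter of $\M$, we have $r\psi(x,r)^3=r\{\sigma^2/(r^2+\sigma^2)\}^{3n/4}$. This tends to zero as $r\to\infty$, uniformly in $x$, so $\ell$ is finite. Let $\delta=\rho(x,x')$. For $r>\delta$, \eqref{eq:mono} gives
$$\ell(x')\ge(r-\delta)\psi(x,r)^3\ge r\psi(x,r)^3-\delta.$$
The outer inequality is trivial for $r\le\delta$, so $\ell$ is $1$-Lipschitz. It is positive at each point because $\nu_X$ is not a point mass, and compactness gives $\ell_0>0$.

Draw $2n$ features, and let $T^2$ be the minimum in \eqref{eq:phi} for this sample. Let $K$ be the number of these features in $S(x,\rho,r)$. If $K\ge1$, then $T^2\le r^2+\sigma^2/K$. Hence $T^2>2r^2$ implies that $K=0$ or $Kr^2<\sigma^2$. In both cases $\{1-\theta(r)\}^K\ge e^{-1}$, with the convention $0^0=1$. Markov's inequality and the binomial formula give
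$$
\Pr(T^2>2r^2)\le e\,\E\{1-\theta(r)\}^K=e\,\psi(x,r)^8\le e\,\{\ell(x)/r\}^{8/3}.
$$
Splitting the following integral at $r=\ell(x)$, we obtain
$$
\phi_{2n}(x)=\int_0^\infty4r\Pr(T^2>2r^2)\,\dl r\le(2+6e)\,\ell(x)^2\le19\,\ell(x)^2 .\qedhere
$$
\end{proof}

\subsection{Amplitudes at each scale}

For $j\in\mathbb Z$ let $r_j=2^j$ and
$$
E_j=\big\{x\in\M:\ r_j\,\psi(x,r_j)^3\ge\ell(x)/3\big\}.
$$
These sets cover $\M$. Indeed, choose $r$ with $r\psi(x,r)^3\ge2\ell(x)/3$, and take $j$ with $r/2<r_j\le r$. The set $J=\{j:E_j\ne\emptyset\}$ is finite, because $r_j\ge\ell_0/3$ for $j\in J$ and $r\psi(x,r)^3\to0$ uniformly as $r\to\infty$. For $j\in J$ define
\begin{align*}
t_j(x)&=\sup_{x^*\in E_j}\psi(x^*,r_j)\,\{r_j/2-\rho(x^*,x)\}_+ ,\\
b_j(x)&=\sup\big\{\psi(x^*,r_j):\ x^*\in E_j,\ \rho(x^*,x)<r_j/2\big\},
\end{align*}
where the supremum of the empty set is zero.

\begin{lemma}\label{lem:amp}
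For all $x,x'\in\M$ and $j\in J$:
\begin{itemize}
\item[(i)] $t_j(x)\le r_jb_j(x)/2$ and $|t_j(x)-t_j(x')|\le\{b_j(x)+b_j(x')\}\rho(x,x')$;
\item[(ii)] if $x\in E_j$, then $t_j(x)\ge r_j\psi(x,r_j)/2\ge\ell_0/6$;
\item[(iii)] $\sum_{j\in J}b_j(x)\le10$.
\end{itemize}
\end{lemma}

\begin{proof}
Every nonzero term in the supremum defining $t_j(x)$ has $\psi(x^*,r_j)\le b_j(x)$. Such a term is at most $r_jb_j(x)/2$, and also at most $t_j(x')+b_j(x)\rho(x,x')$. By symmetry, (i) follows. For (ii), take $x^*=x$ and use $\psi\ge\psi^3$.

For (iii), suppose that $x^*\in E_j$ and $\rho(x^*,x)<r_j/2$. Then $\ell(x^*)\le3r_j$, so $\ell(x)<4r_j$ by Lemma~\ref{lem:radius}. By \eqref{eq:mono},
$$\psi(x^*,r_j)\le\psi(x,r_j/2)\le\{2\ell(x)/r_j\}^{1/3}.$$
Therefore
$$
\sum_{j\in J}b_j(x)\le\sum_{j:\,r_j>\ell(x)/4}\{2\ell(x)/r_j\}^{1/3}\le\frac{2}{1-2^{-1/3}}<10 .\qedhere
$$
\end{proof}

\subsection{The models}

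For each $j\in J$, apply Lemma~\ref{lem:feature} with $h=r_j/2$, and mark the resulting objects with the index $j$. Put $\lambda=1/(100D)$ and $\theta_j=\theta(r_j)$. Choose $\eta>0$ so small that
\begin{equation}\label{eq:eta}
\eta\sum_{j\in J}\frac{|Z_j|}{r_j}\le\frac1{48D},\qquad\eta\max_{j\in J}|Z_j|\le\frac{\lambda\ell_0}{576}.
\end{equation}
Let $\Omega$ be the Riemannian product of the manifolds $\Omega(\alpha_j,\eta)$, $j\in J$. It is a homogeneous Hadamard manifold. Let $\Xi$ be the set of sign arrays $\xi=(\xi_{j,z})$, $j\in J$, $z\in Z_j$.

Take independent Bernoulli variables $B_j$ with success probabilities $\theta_j$. We define $P^\xi_x$ as the law of $Y=(Y^{(j)})_{j\in J}$, where
\begin{equation}\label{eq:model}
Y^{(j)}=\begin{cases}y_j^\xi\big(x,\ \lambda t_j(x)/\theta_j\big),&B_j=1,\\ o_j,&B_j=0.\end{cases}
\end{equation}
The Fr\'echet mean in a product is computed factor by factor, and the variances add.

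\emph{Verification of (A3).} Couple $P^\xi_x$ and $P^\xi_{x'}$ through the same variables $B_j$, and bound the product distance by the sum of the distances in the factors. By Lemma~\ref{lem:points}(i) and \eqref{eq:eta},
$$
W_1(P^\xi_x,P^\xi_{x'})\le\lambda\sum_j\|t_j(x)u_j(x)-t_j(x')u_j(x')\|+\tfrac12\rho(x,x').
$$
By Lemmas~\ref{lem:feature}(i) and \ref{lem:amp}(i), the $j$th norm is at most
$$\big[\sqrt2\,\{b_j(x)+b_j(x')\}+2Db_j(x)\big]\rho(x,x').$$
By Lemma~\ref{lem:amp}(iii), these bounds sum to at most $49D\rho(x,x')$. Thus $W_1(P^\xi_x,P^\xi_{x'})\le\rho(x,x')$.

\emph{Verification of (A2).} In a geodesic space, a law with masses $1-\theta$ and $\theta$ at two points a distance $a$ apart has Fr\'echet variance $\theta(1-\theta)a^2$. Its mean lies the fraction $\theta$ of the way along the geodesic between them. For $Y^{(j)}$, Lemma~\ref{lem:points} gives $a\le\sqrt2\lambda t_j(x)/\theta_j+\eta|Z_j|$. Since $(1-\theta_j)/\theta_j=\sigma^2/r_j^2$, the variance of $Y^{(j)}$ is at most
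$$
\frac{\sigma^2}{r_j^2}\big\{\sqrt2\,\lambda t_j(x)+\eta|Z_j|\big\}^2\le\sigma^2\big\{\lambda b_j(x)+\eta|Z_j|/r_j\big\}^2 .
$$
The sum over $j$ is at most $\sigma^2(10\lambda+1/48)^2\le\sigma^2$. Hence $P^\xi\in\mathcal P(\Omega)$.

\emph{Location of the mean.} Replacing $o_j$ by $y_j^\xi(x,0)$ in \eqref{eq:model} changes the law of $Y^{(j)}$ by at most $\eta|Z_j|$ in $W_1$. The modified law sits on the geodesic $s\mapsto y^\xi_j(x,s)$, and its mean is $y_j^\xi(x,\lambda t_j(x))$. By \eqref{eq:contr},
\begin{equation}\label{eq:mean}
\text{the $j$th component of $m_x^\xi$ is within $\eta|Z_j|$ of }y_j^\xi\big(x,\lambda t_j(x)\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Fix $x\in\M$. Choose $j$ with $x\in E_j$, and then choose $z\in Z_j$ as in Lemma~\ref{lem:feature}(iii). For $\xi\in\Xi$, let $\xi'$ be obtained by changing the sign of $\xi_{j,z}$. Abbreviate $\psi=\psi(x,r_j)$.

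By \eqref{eq:eta} and Lemma~\ref{lem:amp}(ii), we have $2\eta|Z_j|\le\lambda t_j(x)/48$. Lemma~\ref{lem:points}(iii) and \eqref{eq:mean} then give
\begin{equation}\label{eq:sep}
\dO(m^\xi_x,m^{\xi'}_x)\ge\Big(\frac3{16}-\frac1{48}\Big)\lambda t_j(x)\ge\frac{\lambda r_j\psi}{12}.
\end{equation}

Generate the data under $\xi$ and $\xi'$ from the same labeled and unlabeled features and the same Bernoulli variables. Write $B_{ij}$ for the variable $B_j$ of the $i$th observation, and let the estimator use the same internal randomness in both cases. The $i$th responses can differ only if $B_{ij}=1$ and $\rho(X_i,z)<r_j/2$. Since $\rho(x,z)\le r_j/2$, the latter condition implies $X_i\in S(x,\rho,r_j)$. The two data sets thus coincide with probability at least
$$\big[1-\theta_j\,\nu_X\{S(x,\rho,r_j)\}\big]^n=\psi^4.$$

When they coincide, the estimator returns the same point $\omega$ under both models, and
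$$\dO^2(\omega,m^\xi_x)+\dO^2(\omega,m^{\xi'}_x)\ge\tfrac12\,\dO^2(m^\xi_x,m^{\xi'}_x).$$
The map $\xi\mapsto\xi'$ is an involution of $\Xi$. Averaging over $\xi$, and using \eqref{eq:sep}, the definition of $E_j$ and Lemma~\ref{lem:radius}, we find
\begin{align*}
\frac1{|\Xi|}\sum_\xi\E_\xi\,\dO^2(\hat m_x,m^\xi_x)
&\ge\frac{\psi^4}{4}\Big(\frac{\lambda r_j\psi}{12}\Big)^2=\frac{\lambda^2(r_j\psi^3)^2}{576}\\
&\ge\frac{\lambda^2\ell(x)^2}{5184}\ge10^{-9}\,\Delta^{-2\beta}\phi_{2n}(x).
\end{align*}
This proves part (ii). Integrating parts (i) and (ii) against $\nu_X$ gives \eqref{eq:intro} and \eqref{eq:compete}. \qed

\medskip
\emph{Proof of Remark~\ref{rem:universal}.} All inequalities involving $\alpha_z$ in the proof of Lemma~\ref{lem:feature} hold with a uniform margin. We may therefore take $\eta$ and the coordinates of each $\alpha_z$ in an orthonormal basis to be rational. Only countably many manifolds $\Omega(\alpha,\eta)$ then occur. Form the $\ell_2$-product, based at the origins, of countably many copies of each. This is a separable Hadamard space, and it contains every $\Omega$ constructed above as a closed convex subset. Fr\'echet means are unchanged by this inclusion, so the same proof applies. \qed

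\section{Remaining proofs}\label{sup:flat}

\begin{proof}[Proof of Remark~\ref{rem:sharp}]
The map $x\mapsto x/q$ into $\R^q$ verifies (A4) with $\Delta=\sqrt q$. By Hoeffding's inequality, a ball of radius $1/4$ has mass at most $e^{-q/8}$. For $n\le e^{q/8}/4$, it contains none of $2n$ features with probability at least $1/2$, so $\Phi_{2n}\ge1/32$.

For the risk we use the argument of \citet{En}. For $A\subset\{1,\dots,q\}$, let $X^A$ be $X$ with the coordinates in $A$ flipped, and put $e(A)=\E\,\dO^2(m_X,m_{X^A})$. By \eqref{eq:quad}, the squared diagonals of a quadrilateral sum to at most its squared sides. Applied to the images of $X,X^A,X^{A\cup A'},X^{A'}$ for disjoint $A$ and $A'$, this gives $e(A\cup A')\le e(A)+e(A')$. Hence $e(A)\le|A|/q^2\le1/q$ for all $A$. The estimator $\hat m_x=Y_1$ therefore has risk at most $1/q=\Delta^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
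(i) By \eqref{eq:contr}, the map $x\mapsto m_x$ is $1$-Lipschitz. Any finite set of its coordinates in an orthonormal basis has, almost everywhere, a derivative of operator norm at most $1$ on a $q$-dimensional tangent space. The Dirichlet energies of all the coordinates therefore sum to at most $q$.

Let $\Pi_l$ be the projection in $L^2(\nu_X)$ onto spherical harmonics of degree at most $l$. Harmonics of degree $k\ge1$ have eigenvalue $k(k+q-1)\ge kq$. Hence
$$\int\|m-\Pi_lm\|^2\,\dl\nu_X\le\frac1{l+1}.$$
The case $l=0$ shows that $m_X$ has variance at most $1$, so $\E\|Y_2-Y_1\|^2\le2(1+\sigma^2)\le4$.

Let $K_l$ be the kernel of $\Pi_l$. By rotation invariance, $\int K_l(x,x')^2\nu_X(\dl x)$ equals the rank of $\Pi_l$ for every $x'$. This rank is at most $\binom{q+1+l}{l}\le(q+2)^l$. Set
$$
\hat m_x=Y_1+\frac1{n-1}\sum_{i=2}^nK_l(x,X_i)(Y_i-Y_1).
$$
Given $Y_1$, the summands are independent and $\hat m$ has mean $\Pi_lm$. The risk is thus at most $1/(l+1)+4(q+2)^l/(n-1)$. Take $l=\lfloor2/\epsilon^2\rfloor$.

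(ii) A geodesic ball of radius $r\le\pi$ has mass
$$
\frac{\int_0^r\sin^{q-1}t\,\dl t}{\int_0^\pi\sin^{q-1}t\,\dl t}\le\frac{r^q/q}{2\int_0^{\pi/2}\sin^{q-1}t\,\cos t\,\dl t}=\frac{r^q}{2}.
$$
For $r=(2n)^{-1/q}$, the ball contains none of $2n$ features with probability at least $1/2$. Hence $\Phi_{2n}\ge r^2/2\ge n^{-2/q}/4$. Now apply Theorem~\ref{thm:main} with $\Delta=\pi/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Choose a finite set $Z\subset\mathbb S^q$ such that each $x\in\mathbb S^q$ has $\langle z,x\rangle\ge7/8$ for some $z\in Z$. In $V=\R^{q+2}$ put $\alpha_z=(z,-1)$ and $u(x)=(x,1/2)$. Then \eqref{eq:acute} holds, and $\langle\alpha_z,u(x)\rangle=\langle z,x\rangle-1/2$. Let $\Omega=\Omega(\alpha,\eta)$ with $\eta$ small, and let $\gamma$ be standard Gaussian in $\R^Z$. For $\xi\in\{-1,1\}^Z$, use the isometries \eqref{eq:isom} to define
$$
Y=T_{u(x),\eta\xi}(0,\eta^2\gamma)=\Big(u(x),\ \big(\eta\xi_z+\eta^2e^{-\langle\alpha_z,u(x)\rangle/\eta}\gamma_z\big)_z\Big).
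$$

The reflection $(v,w)\mapsto(v,-w)$ is an isometry that preserves the law of $(0,\eta^2\gamma)$. The Fr\'echet mean of this law therefore has the form $(v^*,0)$. By \eqref{eq:contr}, $\|v^*\|\le\eta^2|Z|^{1/2}$. It follows that
$$m_x^\xi=(u(x)+v^*,\ \eta\xi),$$
which extends to a distance-preserving map on $\R^{q+1}$ by Lemma~\ref{lem:manifold}(ii). The conditional variance is at most $\eta^4|Z|$. If $\gamma$ is fixed and $x$ moves at unit speed, then $Y$ moves at speed at most $(1+\eta^2\|\gamma\|^2)^{1/2}$. For small $\eta$, (A2) and (A3) thus hold with $L=2$, and $\|v^*\|\le1/12$.

Fix $x$, take $z\in Z$ with $\langle z,x\rangle\ge7/8$, and let $\xi'$ be $\xi$ with the sign of $\xi_z$ changed. Then $\langle\alpha_z,u(x)+v^*\rangle\ge1/4$, so $\dO(m_x^\xi,m_x^{\xi'})\ge1/8$ by Lemma~\ref{lem:manifold}(iii).

The cap $\{x':\langle z,x'\rangle\ge t\}$ has mass at most $e^{-(q+1)t^2/2}$ \citep[Lemma 2.2]{Ba}. So if $n\le e^{q/13}/2$, then with probability at least $1/2$ we have $\langle z,X_i\rangle\le2/5$ for all labeled features. Condition on such features. Under $\xi$ and $\xi'$, each response differs only in one Gaussian coordinate. Its mean shifts by $2\eta$, and its standard deviation is at least $\eta^2e^{1/(10\eta)}$. The Kullback--Leibler divergence between the two samples is at most $2n\eta^{-2}e^{-1/(5\eta)}$, which tends to zero with $\eta$.

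For small $\eta$, the conditional total variation distance is therefore at most $1/2$, for all $n\le e^{q/13}/2$. Averaging over $\xi$ as before, the risk at $x$ is at least $\frac12\cdot\frac12\cdot\frac14\cdot\frac1{64}=\frac1{1024}$. Integrating over $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $q$ be large and $p=20q$. Let $U$ be uniform on $\{\pm q^{-1/2}\}^q$, and let $\varepsilon$ be an independent uniform sign. For a linear map $\Gamma:\R^{q\times q}\to\R^p$, consider the feature $X=\varepsilon\,\Gamma(UU^\top)$.

Call $\Gamma$ good if it multiplies each squared Frobenius distance between the points $\pm uu^\top$ by a factor in $[1/2,2]$. If $\Gamma$ has independent $N(0,1/p)$ entries, the Chernoff bound for $\chi^2_p$ shows that a given pair fails with probability at most $2e^{-p/11}$. There are at most $4^{q+1}$ pairs, so $\Gamma$ is good with probability tending to one. This is the usual Johnson--Lindenstrauss argument. Our family consists of the laws of $X$ for good $\Gamma$.

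We have $\|uu^\top\pm u'u'^\top\|_F^2=2\pm2\langle u,u'\rangle^2$. For good $\Gamma$, the two clusters $\varepsilon=\pm1$ are therefore at distance at least $1$, and the squared diameter of the support is at most $8$. Within a cluster, $\|X-X'\|^2\le16H(U,U')/q$, where $H$ is the Hamming distance.

(i) Let $f$ be a $1$-Lipschitz regression function. On one cluster, regard it as a function of $U$, with median $M$, and put $A=\{f\le M\}$. Then $(f-M)_+^2\le16H(U,A)/q$. The variable $H(U,A)$ has variance at most $q/4$ by the Efron--Stein inequality, and it vanishes with probability at least $1/2$. Its mean is thus at most $\sqrt{q/2}$. Treating $(M-f)_+$ in the same way shows that $f$ has variance at most $32/\sqrt q$ on each cluster.

Predict by the first label observed in the cluster of $x$, or by $Y_1$ if there is none. The risk is at most $64/\sqrt q+8\cdot2^{-n}$, which proves (i) for large $q$.

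(ii) For good $\Gamma$, the function $m_X=\varepsilon/2$ is $1$-Lipschitz. Draw a Gaussian $\Gamma$ as above, and then draw $n_0+1$ features, the last being the test point. Given all the pairs $(U_i,\varepsilon_i)$, the $p$ coordinates of $(X_1,\dots,X_{n_0+1})$ are independent $N(0,\Sigma/p)$ vectors, where
$$\Sigma_{ik}=\varepsilon_i\varepsilon_k\langle U_i,U_k\rangle^2.$$
Since $\E\langle U_1,U_2\rangle^4\le3/q^2$, we have $\E\|\Sigma-I\|_F^2\le3(n_0+1)^2/q^2$. When $\|\Sigma-I\|_F\le1/2$, the Kullback--Leibler divergence of the conditional law from the law with $\Sigma=I$ is at most $(p/2)\|\Sigma-I\|_F^2$. The expectation of this bound is $O(n_0^2/q)$.

By Markov's and Pinsker's inequalities, the joint law of the features and signs is thus within total variation $o(1)$, as $q\to\infty$, of a law under which the features are independent of the signs. Under the latter law, every prediction of $\varepsilon_{n_0+1}/2$ from the labeled pairs and the test point has mean squared error at least $1/4$. We may clip predictions to $[-1/2,1/2]$, which makes the loss at most $1$. The expected loss on the event that $\Gamma$ is good is then at least $1/4-o(1)$, uniformly over estimators. For large $q$, some good $\Gamma$ therefore gives risk at least $1/5$.
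\end{proof}

\end{document}
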